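\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \hfill\rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\par\vspace{6mm}\refstepcounter{section}{\bfseries\thesection. #1.}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bft{{\bf t}}
\def\bfY{{\bf Y}}
\def\Id{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\bf SHARP BERRY--ESSEEN BOUNDS FOR THE EXACT MAXIMUM LIKELIHOOD
ESTIMATOR OF DRIFT FRACTIONAL BROWNIAN MOTION, UNIFORMLY IN THE
UNKNOWN HURST PARAMETER}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the maximum likelihood estimators of the drift, the variance and
the Hurst parameter $H$ of a fractional Brownian motion observed at $N$
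equally spaced times, all three parameters being unknown. We prove strong
consistency and Berry--Esseen bounds whose constants do not depend on
$H\in(0,1)$. For the Hurst parameter we find the exact order of the error
for all $N$ and $H$. For the variance the error is at most of order
$(\log N+(1-H)^{-1})/\sqrt N$. This order is attained for all but finitely
many fixed $H$, and uniformly near $H=1$. Necessary and sufficient conditions
for both central limit theorems follow.
\end{abstract}

\sect{Introduction}
Fractional Brownian motion is a standard model both for data with long
memory and for very rough data, such as volatility. Fitted Hurst parameters
are often close to an end of $(0,1)$, so one would like to know whether the
normal approximation of the estimators can be trusted there. Our model is
\begin{equation}
Y_t=\mu t+\sigma B^H_t,\qquad \mu\in\mathbb R,\quad\sigma>0,\quad 0<H<1,
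\end{equation}
where $B^H$ is a fractional Brownian motion. The data are
$\bfY=(Y_h,\dots,Y_{Nh})'$, with $N\ge3$ and a fixed step $h>0$.

For known $H$, Hu, Xiao and Zhang \cite{hxz} proved that the maximum
likelihood estimators of $\mu$ and $\sigma^2$ are strongly consistent and
asymptotically normal. In that case they have exact normal and scaled
chi-square laws, which gives the rate $N^{-1/2}$ (see \cite[Remark 2.5]{am}).
We remove the assumption that $H$ is known and determine the accuracy of the
central limit theorem.

For unknown $H$, asymptotic normality with a plug-in mean is due to Dahlhaus
\cite{dahlhaus} and to Lieberman, Rosemarin and Rousseau \cite{lrr}.
Takabatake, Yu and Zhang \cite{tyz} proved it for the joint estimator studied
here. For $H>1/2$, Al-Harby and Mliki \cite{am} showed that estimating $H$ has
no first-order effect on the drift estimator. These are limit theorems at a
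fixed parameter, without error bounds. For long memory, Edgeworth expansions
are known with a known mean \cite{lrz} and with the sample mean plugged in
\cite{alm}. The extra bias caused by an unknown mean, which is the source of
the factor $\log N$ below, was analysed for ARFIMA models in
\cite{lieberman,lp}. None of these results lets $H$ approach $0$ or $1$.

Let $\bft=(h,\dots,Nh)'$ and, for a candidate value $a\in(0,1)$ of $H$, let
\[
\Gamma_a=\tfrac12h^{2a}\big(i^{2a}+j^{2a}-|i-j|^{2a}\big)_{i,j\le N},
\qquad \Gamma_0=\lim_{a\downarrow0}\Gamma_a .
\]
For fixed $a$ the likelihood is maximized by the estimators of \cite{hxz},
\[
\hat\mu(a)=\frac{\bft'\Gamma_a^{-1}\bfY}{\bft'\Gamma_a^{-1}\bft},\qquad
\hat\sigma^2(a)=\frac1N(\bfY-\hat\mu(a)\bft)'\Gamma_a^{-1}(\bfY-\hat\mu(a)\bft).
\]
Let $\hat H$ be the smallest minimizer on the whole of $[0,1)$ of
\[
L(a)=N\log\hat\sigma^2(a)+\log\det\Gamma_a .
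\]
We shall see that it exists almost surely. The maximum likelihood estimators
are $\hat H$, $\hat\mu=\hat\mu(\hat H)$ and $\hat\sigma^2=\hat\sigma^2(\hat H)$.

The increments of $B^a$ at step $h$ have the spectral density (see \cite{beran})
\[
f_a(x)=\frac{h^{2a}\Gamma(2a+1)\sin\pi a}{(2\pi)^{1+2a}}\,
4\sin^2(\pi x)\sum_{k\in\mathbb Z}|x+k|^{-1-2a},\qquad |x|\le\tfrac12 .
\]
Integrals without limits are taken in $x$ over $[-\frac12,\frac12]$. Put
\[
\gamma_a=-\int\partial_a\log f_a,\quad
I_a=\frac12\int(\partial_a\log f_a+\gamma_a)^2,\quad
\lambda_a=\frac{\gamma_a}{\sqrt{I_a}},\quad
v=\frac{\sigma^2}{\bft'\Gamma_H^{-1}\bft}.
\]
We write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances
from the standard normal law, and $\Phi$ for its distribution function.
Unless stated otherwise, the positive constants $c,C$, and those implied by
$O$ and $\asymp$, depend at most on $h$. Our main results are that, for all
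$N\ge3$ and $H\in(0,1)$,
\begin{align}
d_{TV}\Big(\frac{\hat\mu-\mu}{\sqrt v}\Big)&\le C\delta,
&\delta&=(1-H)\Big(\frac HN+\frac1{(1+NH)^2}\Big),\label{mainmu}\\
d_K\big(\sqrt{NI_H}\,(\hat H-H)\big)&\asymp\min(1,r),
&r&=\sqrt{\frac HN}\Big(\log N+\frac1H+\frac1{1-H}\Big),\label{mainH}\\
d_K\Big(\frac{\sqrt N(\hat\sigma^2-\sigma^2)}{\sigma^2\sqrt{2+\lambda_H^2}}\Big)&\le C\rho,
&\rho&=\frac1{\sqrt N}\Big(\log N+\frac1{1-H}\Big).\label{mainsigma}
\end{align}
The last bound is sharp wherever $\lambda_H$ stays away from zero.

Section 2 contains uniform estimates of the covariance matrices and the
consistency theorems. Section 3 proves \eqref{mainmu}--\eqref{mainsigma}.
Section 4 works out what they give when $H$ varies with $N$.

\sect{Consistency}
We first put the likelihood in a form that stays regular at the ends of
$(0,1)$. Set $n=N-1$, $\bar a=a+1/n$ and, for $|x|\le1/2$,
\[
z=e^{2\pi ix},\qquad \omega=|1-z|^2,\qquad \ell=\log(1/|x|),\qquad
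x_n=\max(|x|,1/n).
\]
Functions of $x$ are extended with period $1$, and
$\var\psi=\int\psi^2-(\int\psi)^2$. For an $n\times n$ matrix $A$, let $\|A\|_q$
be the Schatten norm and $A^\circ=A-n^{-1}(\tr A)\Id$. Note that
$\|A^\circ\|_q\le2\|A\|_q$.

Since the Hurwitz zeta function has a simple pole with residue $1$, the function
$\vartheta(a,x)=a\sum_{k\ne0}|x+k|^{-1-2a}$ extends to a positive real
analytic function on $[0,1]\times[-\frac12,\frac12]$. With
$M=1+\max|\partial_a\log\vartheta|$ and $y_a=|x|^{1+2a}\vartheta$, define for
$a\in[0,1]$
\[
u_a=e^{Ma}|x|^{-1-2a}(a+y_a),\qquad g_a=\omega^2u_a,
\]
\[
\psi_a=\partial_a\log u_a
=\frac{1+a(M+2\ell)+y_a(M+\partial_a\log\vartheta)}{a+y_a}.
\]
Then $u_a$ increases with $a$, and $f_a=\kappa_a\omega u_a$, where
$\kappa_a/(1-a)$ is smooth and positive on $[0,1]$. We have
$a+y_a\asymp a+|x|$, because $|x|^{2a}\ge c$ for $|x|\ge a$. We also have
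$|x\partial_xy_a|\le Cy_a\le C|x|$. Direct differentiation now gives
\begin{gather}
g_a\asymp|x|^{3-2a}(a+|x|),\qquad
|x\partial_x\log u_a|+|x\partial_x\log g_a|\le C,\label{g}\\
c|x/x'|^4\le g_a(x)/g_a(x')\le C|x/x'|\qquad(|x|\le|x'|),\label{growth}\\
\psi_a\asymp\frac{1+a\ell}{a+|x|},\qquad
|x\partial_x\psi_a|\le C+\frac{C|x|}{(a+|x|)^2},\label{psi}\\
|x\partial_x\partial_au_a|\le C\partial_au_a,\qquad
|\partial_a^ju_a|\le C\ell^{j-1}\partial_au_a\quad(j=1,2,3).\label{der}
\end{gather}
In \eqref{psi} we used $a\ell|x|\le C|x|+C(a+|x|)^2$, which is seen by
separating the cases $|x|\ge a^2$ and $|x|<a^2$.

Let $\mathsf T_k(f)$ be the $k\times k$ Toeplitz matrix with symbol $f$. We
identify a vector with the polynomial in $z$ having those coefficients. For
$a<1$ put
\[
F_a=\mathsf T_N(\omega u_a),\qquad V_a=({\bf1}'F_a^{-1}{\bf1})^{-1},\qquad
p_a=V_aF_a^{-1}{\bf1},
\]
and for $a\le1$ put $G_a=\mathsf T_n(g_a)$. Let $X$ be the vector of the $N$
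increments of $Y$. Let $Z$ be the vector of the $n$ successive differences of
$X$, divided by $\sigma\sqrt{\kappa_H}$, so that $Z\sim\mathcal N(0,G_H)$. The
linear map taking $X$ to $p_a'X$ and the differences of $X$ has determinant
$\pm1$. It turns $F_a$ into the block diagonal matrix with blocks $V_a,G_a$.
Hence
\[
h\hat\mu(a)=p_a'X,\qquad
\hat\sigma^2(a)=\frac{\sigma^2\kappa_H}{N\kappa_a}Z'G_a^{-1}Z,\qquad
\det\Gamma_a=\kappa_a^NV_a\det G_a .
\]
Up to an additive constant, therefore, $L=\frac Nn(L_0+L_1)$, where
\[
L_0(a)=n\log(Z'G_a^{-1}Z)+\log\det G_a,\qquad
L_1(a)=\frac nN\log V_a-\frac1N\log\det G_a .
\]
Here $L_0$ is the usual restricted likelihood criterion and $L_1$ is not random.
The vector $\xi=G_H^{-1/2}Z$ is standard Gaussian, and $\hat\mu(H)$, $|\xi|$ and
$\xi/|\xi|$ are independent. Both $\hat H$ and $\Lambda=L(H)-L(\hat H)\ge0$ are
even functions of $\xi/|\xi|$.

Let $\varphi_j$ be the orthonormal polynomials in $L^2(g)$, $g=g_a$, with leading
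coefficients $k_j>0$. They have real coefficients. We use the following facts
\cite[Sections 1.5, 1.7 and 2.2]{simon}. The polynomial
$\varphi_j^*(z)=z^j\varphi_j(1/z)$ has no zeros in the closed unit disc, and
$\langle p,\varphi_j^*\rangle_g=p(0)/k_j$ when $\deg p\le j$. There are real
$\alpha_j$ with
\begin{equation}
\frac{k_j}{k_{j+1}}\varphi_{j+1}=z\varphi_j-\alpha_j\varphi_j^*,\qquad
1-\alpha_j^2=\frac{k_j^2}{k_{j+1}^2}.\label{szego}
\end{equation}
Finally,
\begin{equation}
(1-z\bar w)\sum_{j<n}\varphi_j(z)\overline{\varphi_j(w)}
=\varphi_n^*(z)\overline{\varphi_n^*(w)}-\varphi_n(z)\overline{\varphi_n(w)}.
\label{cd}
\end{equation}
For a single weight, bounds of the next kind are classical
\cite{geronimus,mt}. We need them uniformly in $a$.

\begin{lemma}\label{poly}
Let $a\in[0,1]$, $n\ge2$, $g=g_a$ and $\tilde g(x)=g(x_n)$.

(i) If $\deg p\le n$, then $|p|^2\le Cn\|p\|_g^2/\tilde g$ on the unit circle.

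(ii) We have $|\varphi_n|^2\le C/\tilde g$,
$\int(|\varphi_n|^2g-1)^2\le C/n$ and $\varphi_n(1)^2\ge c/g(1/n)$.
\end{lemma}

\begin{proof}
(i) Let $|x_0|\ge1/(4\pi n)$, $z_0=e^{2\pi ix_0}$ and
$k=\lceil1/(4|x_0|)\rceil\le Cn$. Then $|1-z_0^k|\ge1$, and by \eqref{growth}
\[
|1-z^k|^4\le C\min(1,|x/x_0|^4)\le Cg(x)/g(x_0).
\]
Any polynomial $P$ satisfies $\sup|P|^2\le(1+\deg P)\int|P|^2$. Taking
$P=p\,(1-z^k)^2$ proves (i) at $x_0$. By Bernstein's inequality
$|\partial_xp|\le2\pi n\sup|p|$, the supremum of $|p|$ is at most twice its
supremum over $|x|\ge1/(4\pi n)$. This covers the remaining arc.

(ii) Put $w_j=|\varphi_j|^2g$. Since $\int w_j=1$,
\[
\epsilon_j:=\int(w_j-1-\log w_j)=-2\log k_j-\int\log g .
\]
This sequence is nonnegative and decreasing, and $\epsilon_0\le C$. We claim
that $\epsilon_n\le C/n$.

Let $J$ be the multiple of $|1+z+\dots+z^{\lfloor n/4\rfloor}|^8$ with integral
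$1$. Then $J(0)\ge cn$ and $J(x)\le Cn(1+n|x|)^{-8}$. The numbers $x_n$ and
$(x-x')_n$ differ by a factor at most $1+n|x'|$. So \eqref{g} and
\eqref{growth} give
\[
\frac{\tilde g(x)}{\tilde g(x-x')}\ge\frac c{(1+n|x'|)^4},\qquad
\Big|\frac{\tilde g(x)}{\tilde g(x-x')}-1\Big|\le\frac{C(1+n|x'|)^6}{nx_n}.
\]
Thus $\Theta=J*(1/\tilde g)$ is a positive trigonometric polynomial of degree at
most $n$, with $\Theta\tilde g\asymp1$ and $|\Theta\tilde g-1|\le C/(nx_n)$. By the
Fej\'er--Riesz theorem, $\Theta=|p|^2$ with $\deg p\le n$ and
$\log|p(0)|^2=\int\log\Theta$. Since $|p(0)|/k_n\le\|p\|_g$,
\[
\epsilon_n\le\log\int\Theta g-\int\log(\Theta g)
\le\int\big(\Theta g-1-\log(\Theta g)\big).
\]
The last integrand is at most $C(nx)^{-2}$ for $|x|\ge1/n$, and at most
$C(1+|\log(n|x|)|)$ otherwise. The claim follows.

For $n/2\le j\le n$ we now have
$\|\varphi_n^*-\varphi_j^*\|_g^2=2(1-k_j/k_n)\le\epsilon_j\le C/n$. By (i),
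$|\varphi_n^*-\varphi_j^*|^2\le C/\tilde g$. Part (i) also says that
$\sum_{j\le n}|\varphi_j|^2\le Cn/\tilde g$. Averaging over $n/2\le j\le n$ gives
$|\varphi_n|^2\le C/\tilde g$. In particular $w_n\le C$, so
$\int(w_n-1)^2\le C\epsilon_n\le C/n$.

By \eqref{szego}, $\varphi_{j+1}(1)^2/\varphi_j(1)^2=(1-\alpha_j)/(1+\alpha_j)$,
where $1-\alpha_j^2\ge e^{-\epsilon_0}$ and
$\sum_{i\ge j}\alpha_i^2\le\epsilon_j\le C/(j+1)$. By Cauchy--Schwarz,
$\varphi_j(1)^2\le C_\theta\varphi_n(1)^2$ whenever $\theta n\le j+1\le n+1$. Also
$\varphi_j(1)^2\le C/g(1/n)$ for all $j\le n$. As $J$ is the squared modulus of a
polynomial of degree at most $n$,
\[
\frac{cn}{g(1/n)}\le\frac{J(0)}{\int Jg}\le\sum_{j\le n}\varphi_j(1)^2
\le\frac{C\theta n}{g(1/n)}+C_\theta n\varphi_n(1)^2 .
\]
A small fixed $\theta>0$ gives the last assertion.
\end{proof}

Next we estimate traces. For a real even function $\psi$ let
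\[
A_a(\psi)=G_a^{-1/2}\mathsf T_n(\psi g_a)G_a^{-1/2}.
\]
This matrix represents multiplication by $\psi$ in $L^2(g_a)$, compressed to the
polynomials of degree less than $n$. For $0\le a\le b\le1$ and $b>0$ let
\[
\psi_{a,b}=\frac b{b-a}\Big(1-\frac{u_a}{u_b}\Big)\quad(a<b),\qquad
\psi_{b,b}=b\psi_b .
\]

\begin{lemma}\label{trace}
(i) For $q\ge1$, $\|A_a(\psi)\|_q^q\le Cn\int|\psi|^q$. Moreover,
\[
0\le\partial_a\log\det G_a=\tr A_a(\psi_a)\le Cn\log(3/\bar a).
\]
(ii) For $\psi=\psi_{a,b}$ we have $\var\psi\asymp b$ and
\[
\tr A_b(\psi)=n\int\psi+O(\sqrt{nb}),\qquad
\|A_b(\psi)^\circ\|_2^2=n\var\psi+O(\sqrt{nb}).
\]
Also $\int\psi_b^2\le C/b$ and $I_b=\frac12\var\psi_b\asymp1/b$.
\end{lemma}

\begin{proof}
For the weight $g$ in question put
$\mathcal K(x,x')=\sqrt{g(x)g(x')}\sum_{j<n}\varphi_j(z)\overline{\varphi_j(z')}$
and $\mathcal K(x)=\mathcal K(x,x)$. Lemma \ref{poly} and \eqref{cd} give
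\[
\mathcal K(x)\le\frac{Cng}{\tilde g}\le Cn,\qquad
\int(\mathcal K(x)-n)^2\le Cn,\qquad
|\mathcal K(x,x')|\le\frac C{n^{-1}+\big||x|-|x'|\big|}.
\]

(i) Jensen's inequality, applied to each eigenvector, gives
$\|A_a(\psi)\|_q^q\le\int|\psi|^q\mathcal K$. Next,
$\tr A_a(\psi_a)=\int\psi_a\mathcal K$. By \eqref{g} and \eqref{psi}, the region
$|x|\le1/n$ contributes at most $C(1+a\log n)/\bar a\le Cn$, and the rest at most
$Cn\log(3/\bar a)$.

(ii) The function $\psi$ is the average of $b\,\partial_su_s/u_b$ over
$s\in[a,b]$. Let $E(t)=(1+\log^+(1/t))/(1+t)$. By \eqref{g}--\eqref{der},
\[
\frac{cb|x|^{2b}}{b+|x|}\le\psi,\qquad
\psi+|x\partial_x\psi|\le\frac{Cb(1+b\ell)}{b+|x|}\le CE(|x|/b).
\]
Hence $\int\psi^2+\int\psi^4\le Cb$. For small $b$, we have $\psi\ge c$ on
$b/2\le|x|\le b$ and $\psi\le Cb$ on $|x|\ge1/4$, so $\var\psi\ge cb$. On a compact
set $\{0\le a\le b,\ b_0\le b\le1\}$ the variance is continuous. It is positive
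there, since $\psi_b$ is unbounded and, for $a<b$, the positive function
$u_a/u_b$ tends to $0$ at the origin. Thus $\var\psi\asymp b$.

By Cauchy--Schwarz, $\int\psi^i\mathcal K=n\int\psi^i+O(\sqrt{nb})$ for $i=1,2$.
It remains to bound
\[
\int\psi^2\mathcal K-\tr A_b(\psi)^2
=\frac12\iint(\psi(x)-\psi(x'))^2|\mathcal K(x,x')|^2\,dx\,dx'.
\]
After inserting the bound for $\mathcal K$, we may assume $0<x'<x$. If $x'\ge x/2$,
use $|\psi(x)-\psi(x')|\le CE(x/b)(x-x')/x$. Otherwise bound $\psi(x)$ and
$\psi(x')$ separately. In both cases one integration leaves at most
\[
C\int_0^\infty\frac{E(x/b)^2}{x+1/n}\,dx
\le C\sqrt{nb}\int_0^\infty\frac{E(t)^2}{\sqrt t}\,dt\le C\sqrt{nb},
\]
as required.
\end{proof}

The last lemma concerns the weights $p_a$ of the drift estimator. For fixed $a$
the asymptotic behaviour of $V_a$ is due to Adenstedt \cite{adenstedt}. Put
\[
W_a=ng_a(1/n)\asymp\bar a\,n^{2a-2},\qquad
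\beta_a=\log N+\frac1{\bar a}+\frac1{1-a}.
\]
Since $p_a(1)=1$, we can write $\partial_ap_a=(z-1)q_a$ with $\deg q_a<n$.

\begin{lemma}\label{blue}
For $0\le a<1$,
\[
V_a\asymp\frac{W_a}{1-a},\qquad\partial_a\log V_a\asymp\beta_a,\qquad
\|q_a\|_{g_a}^2\le CW_a\Big(1+\frac1{n\bar a^3}\Big).
\]
\end{lemma}

\begin{proof}
By the definition of $p_a$,
\begin{equation}
\int p_a\,\overline{(z-1)q}\;\omega u_a=0\qquad(\deg q<n).\label{orth}
\end{equation}
As $\omega z^j=-z^{j-1}(z-1)^2$, the polynomial $p_a$ is orthogonal to
$z,\dots,z^{n-1}$ in $L^2(g_a)$. So it lies in the span of $\varphi_n$ and
$\varphi_n^*$. Its coefficients are invariant under reversal, whence
$p_a=(\varphi_n+\varphi_n^*)/(2\varphi_n(1))$. Lemma \ref{poly} gives
$|p_a|^2\le Cg_a(1/n)/g_a(x_n)\le C$. Bernstein's inequality then gives
$|p_a|\ge1/2$ for $|x|\le c/n$. Therefore
\begin{equation}
|p_a|^2\omega u_a\le
\begin{cases}CW_a/(nx^2),&|x|\ge1/n,\\
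C|x|^{1-2a}(a+|x|),&|x|\le1/n,\end{cases}\label{pa}
\end{equation}
and the second bound can be reversed for $|x|\le c/n$. Now
$V_a=\int|p_a|^2\omega u_a$ and $\partial_aV_a=\int|p_a|^2\omega u_a\psi_a$.
Integration yields
\[
V_a\asymp\frac{n^{2a-2}}{1-a}\,\bar a,\qquad
\partial_aV_a\asymp\frac{n^{2a-2}}{1-a}\Big(1+a\log n+\frac a{1-a}\Big),
\]
which proves the first two assertions.

Differentiating \eqref{orth}, and using it once more, we get for $\|q\|_{g_a}=1$
\[
\langle q_a,q\rangle_{g_a}
=-\int p_a\,\overline{(z-1)q}\,\big(\psi_a-\psi_a(1/n)\big)\,\omega u_a .
\]
By \eqref{psi},
$|\psi_a-\psi_a(1/n)|\le C|\log(n|x|)|+Cx_n/(\bar a(a+|x|))$. By
Cauchy--Schwarz and \eqref{pa}, the squared modulus of the integral over
$|x|\ge1/n$ is at most
\[
\frac{CW_a}n\int_{1/n}^\infty\Big(\frac{\log^2(nx)}{x^2}
+\frac1{\bar a^2(a+x)^2}\Big)dx\le CW_a\Big(1+\frac1{n\bar a^3}\Big).
\]
On $|x|\le1/n$, Lemma \ref{poly}(i) gives $|q|\le Cn/\sqrt{W_a}$. That part of the
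integral is therefore at most $C\sqrt{W_a}\,(1+1/(n\bar a^2))$. Since
$n\bar a\ge1$, this finishes the proof.
\end{proof}

In particular $L(a)\to\infty$ as $a\uparrow1$, so $\hat H$ exists. Also
$\log(3/\bar a)=o(\beta_a)$ uniformly in $a$ as $N\to\infty$. Hence, for an
absolute constant $N_0$,
\begin{equation}
\partial_aL_1(a)\asymp\beta_a\qquad(0\le a<1,\ N\ge N_0).\label{L1}
\end{equation}
We measure the error in the Hurst parameter by $d(a)=|\sqrt{na}-\sqrt{nH}|$.
Writing $d=d(a)$, we have
\begin{equation}
|a-H|\le\min\Big(\frac{2d}{\sqrt n},\frac{2d\sqrt{nH}+d^2}n\Big),\qquad
(1+d)^{-2}\le\frac{\bar a}{\bar H}\le(1+d)^2.\label{d}
\end{equation}

\begin{theorem}\label{conc}
For all $N\ge3$ and $H\in(0,1)$,
\[
\EE\exp\big\{cN(\hat H^{1/2}-H^{1/2})^2\big\}\le C.
\]
If $N\ge N_0$ and $1-H\ge n^{-1/2}$, then also $\EE e^{c\Lambda}\le C$.
\end{theorem}

\begin{proof}
We follow the likelihood ratio method of Ibragimov and Has'minskii \cite{ih}.
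The first assertion is trivial for bounded $N$, so let $N\ge N_0$. Under
$\mathcal N(0,G_a)$, the direction $Z/|Z|$ has density
$(\det G_a)^{-1/2}(\theta'G_a^{-1}\theta)^{-n/2}$ with respect to the uniform
law. Hence $R(a)=\exp\{-(L_0(a)-L_0(H))/4\}$ is the square root of a likelihood
ratio, and $\EE R(a)^2=1$.

We first show that $\EE R(a)\le Ce^{-cd(a)^2}$. We may assume that $d(a)$ is
large. Let $a_1<a_2$ be the numbers $a,H$ in increasing order. Let $e_j\in(0,1]$ be
the eigenvalues of $G_{a_2}^{-1/2}G_{a_1}G_{a_2}^{-1/2}$, with mean $e_*$. Since
$na_2\ge d(a)^2$, Lemma \ref{trace}(ii) gives
\[
\nu:=\sum_j(e_j-e_*)^2\ge cn(a_2-a_1)^2/a_2\ge c\,d(a)^2 .
\]
In suitable linear coordinates the $Z_j$ are independent, with variances $e_j$
under $a_1$ and $1$ under $a_2$. The form $\sum_j(e_j-e_*-\nu/(2n))Z_j^2$ has mean
at least $\nu/2$ under $a_1$, and mean $-\nu/2$ under $a_2$. Its coefficients are
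bounded by $2$ and their squares sum to at most $2\nu$. Its sign depends only on
$Z/|Z|$. By the exponential Bernstein inequality, this sign tests $a_1$ against
$a_2$ with both error probabilities at most $e^{-c\nu}$. The Hellinger affinity
$\EE R(a)$ is thus at most $2e^{-c\nu/2}$.

Under $\mathcal N(0,G_a)$ we have
$\partial_aL_0=-n\,\theta'A_a(\psi_a)^\circ\theta$, with $\theta$ uniform on the
sphere. Its second moment is at most $2\|A_a(\psi_a)\|_2^2\le Cn/a$. In the
variable $\zeta=\sqrt{na}$ this gives $\EE(\partial_\zeta R)^2\le C$. Cut
$[0,\sqrt n]$ into intervals $\mathcal I$ of lengths between $1/2$ and $1$. On each,
\[
\EE\sup_{\mathcal I}R^{3/2}
\le2\int_{\mathcal I}\EE\big(R^{3/2}+R^{1/2}|\partial_\zeta R|\big)\,d\zeta
\le C\int_{\mathcal I}(\EE R)^{1/2}d\zeta .
\]
Summing over the intervals, we see that $e^U=\sup_ae^{cd(a)^2}R(a)^{3/2}$ has
$\EE e^U\le C$ when $c$ is small. Thus $U\ge0$ and
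$L_0(H)-L_0(a)\le CU-c\,d(a)^2$ for all $a$.

Suppose that $1-H\ge n^{-1/2}$. By \eqref{L1}, $L_1$ is increasing, and for $a<H$
\eqref{d} gives
\[
L_1(H)-L_1(a)\le C\Big((H-a)\log N+\log\frac{\bar H}{\bar a}
+\log\frac{1-a}{1-H}\Big)\le Cd(a).
\]
Hence $0\le\Lambda\le CU-c\,d(\hat H)^2+Cd(\hat H)$. So
$\Lambda+d(\hat H)^2\le C(1+U)$, which proves both assertions in this case.

Finally let $H>H_*=1-n^{-1/2}$. Then $0\le1-u_{H_*}/u_H\le C\ell/\sqrt n$. Write the
eigenvalues of $G_{H_*}^{-1}G_H$ as $1+\theta_j$. Lemma \ref{trace}(i) gives
$\sum\theta_j^2\le C$ and $\sum\theta_j^4\le C/n$ for large $N$. The density of
$\mathcal N(0,G_H)$ with respect to $\mathcal N(0,G_{H_*})$ therefore has second
moment $\prod_j(1-\theta_j^2)^{-1/2}\le C$. Since $d(H_*)\le1$, Cauchy--Schwarz
transfers the first assertion from $H_*$ to $H$.
\end{proof}

We turn to the drift. The symmetry argument in the next proof is that of Kackar
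and Harville \cite{kh}. Note that $v$ is the variance of $\hat\mu(H)$.

\begin{theorem}\label{mu}
We have $(\hat\mu-\mu)/\sqrt v=\xi_0+\Delta$, where $\xi_0$ is standard normal,
$\Delta$ is symmetric and independent of $\xi_0$, and
$\EE|\Delta|^p\le C_p\delta^{p/2}$ for $p\ge1$. In particular $\hat\mu$ is unbiased
and $v\le{\rm Var}\,\hat\mu\le(1+C\delta)v$.
\end{theorem}

\begin{proof}
Take $\xi_0=(\hat\mu(H)-\mu)/\sqrt v$. Then
\[
\Delta=V_H^{-1/2}\int_H^{\hat H}q_a'Z\,da ,
\]
which is an odd function of $Z$. The Gaussian variable $q_a'Z$ has variance
$\|q_a\|_{g_H}^2$. For $a\ge H$ this is at most $\|q_a\|_{g_a}^2$. For $a<H$ it is at
most $C(W_H/W_a)\|q_a\|_{g_a}^2$. Indeed $g_H/g_a\le CW_H/W_a$ on $|x|\ge1/n$ by
\eqref{g}, and Lemma \ref{poly}(i) handles $|x|\le1/n$. So Lemma \ref{blue} and
\eqref{d} give
\[
\|q_a\|_{g_H}^2\le C\max(W_a,W_H)\Big(1+\frac1{n\bar a^3}\Big)
\le Ce^{Cd(a)}(1-H)V_H\Big(1+\frac1{n\bar H^3}\Big).
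\]
By Theorem \ref{conc}, the point $a$ lies between $H$ and $\hat H$ with probability
at most $Ce^{-cd(a)^2}$. The inequalities of Minkowski and Cauchy--Schwarz yield
\[
(\EE|\Delta|^p)^{1/p}\le C_p\sqrt{(1-H)\Big(1+\frac1{n\bar H^3}\Big)}
\int_0^1e^{Cd(a)-cd(a)^2/p}\,da .
\]
The substitution $\zeta=\sqrt{na}$ bounds the integral by $C_p\sqrt{\bar H/n}$. The
right side is then at most $C_p\sqrt\delta$.
\end{proof}

For the variance we use an exact identity. Put
$\gamma^N_a=-N^{-1}\partial_a\log\det\Gamma_a$. Since
$\hat\sigma^2(H)=\sigma^2|\xi|^2/N$, the definition of $\Lambda$ reads
\begin{equation}
\log\frac{\hat\sigma^2}{\sigma^2}
=\log\frac{|\xi|^2}N+\int_H^{\hat H}\gamma_a^N\,da-\frac\Lambda N .\label{identity}
\end{equation}
We have $\gamma_a=-\partial_a\log\kappa_a-\int\psi_a$ and
$\gamma^N_a=-\partial_a\log\kappa_a-N^{-1}(\tr A_a(\psi_a)+\partial_a\log V_a)$. So
Lemmas \ref{trace} and \ref{blue} give
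\begin{equation}
|\gamma_a^N|\le C\Big(\log N+\frac1{1-a}\Big),\qquad
|\gamma_a^N-\gamma_a|\le\frac C{\sqrt{Na}}+\frac C{N(1-a)}.\label{gammaN}
\end{equation}

\begin{theorem}
For fixed $(\mu,\sigma^2,H)$, we have
$(\hat\mu,\hat\sigma^2,\hat H)\to(\mu,\sigma^2,H)$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{conc}, chi-square tail bounds and the Borel--Cantelli lemma, almost
surely $\hat H-H=O(\sqrt{\log N/N})$, $\Lambda/N\to0$ and $|\xi|^2/N\to1$. Then
\eqref{identity} and \eqref{gammaN} give $\hat\sigma^2\to\sigma^2$. Comparison with
the linear unbiased estimator $Y_{Nh}/(Nh)$ shows that $v\le\sigma^2(Nh)^{2H-2}$.
By Theorem \ref{mu}, $\sum_N\EE|\hat\mu-\mu|^p<\infty$ for $p>1/(1-H)$, so
$\hat\mu\to\mu$.
\end{proof}

\sect{Asymptotics}
The bound for the drift follows at once from Theorem \ref{mu}.

\begin{theorem}
The bound \eqref{mainmu} holds for all $N\ge3$ and $H\in(0,1)$.
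\end{theorem}

\begin{proof}
By symmetry, $\xi_0+\Delta$ has density
$\frac12\EE[\Phi'(t-\Delta)+\Phi'(t+\Delta)]$. By Taylor's formula its $L^1$ distance
from $\Phi'$ is at most $\frac12\|\Phi'''\|_{L^1}\EE\Delta^2\le C\delta$.
\end{proof}

For the other two estimators we need a standard Edgeworth expansion, with an
explicit remainder.

\begin{lemma}\label{edge}
Let $Q=\sum_jw_j(\xi_j^2-1)$ have variance $1$, and put $\epsilon^2=\sum_jw_j^4$.
Then $\EE Q^3=8\sum_jw_j^3=O(\epsilon)$ and, uniformly in $t$,
\[
\PP(Q\le t)=\Phi(t)+\tfrac16(\EE Q^3)(1-t^2)\Phi'(t)+O(\epsilon^2).
\]
\end{lemma}

\begin{proof}
The bound on $\EE Q^3$ is Cauchy--Schwarz. We may assume $\epsilon\le1/24$. The
characteristic function satisfies
$\log\chi(s)=-s^2/2-is^3\EE Q^3/6+O(\epsilon^2s^4)$. For $|s|\le\epsilon^{-1/3}$ this
gives
\[
\big|\chi(s)-e^{-s^2/2}(1-is^3\EE Q^3/6)\big|\le C\epsilon^2(s^4+s^6)e^{-s^2/2}.
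\]
Since $w_j^2\le\epsilon$ and $\sum w_j^2=1/2$, concavity of the logarithm gives, for
all $s$,
\[
|\chi(s)|=\prod_j(1+4s^2w_j^2)^{-1/4}\le(1+4\epsilon s^2)^{-1/(8\epsilon)}
\le(1+s^2/6)^{-3}.
\]
So the difference of the two transforms, divided by $|s|$, has integral
$O(\epsilon^2)$ over $\mathbb R$. Fourier inversion concludes the proof.
\end{proof}

Put $m=NH$, $\tau=(NI_H)^{-1/2}\asymp\sqrt{H/N}$ and $T=(\hat H-H)/\tau$. By Theorem
\ref{conc} and \eqref{d},
\begin{equation}
\EE e^{c|T|}\le C\qquad\text{if }m\ge1.\label{tail}
\end{equation}

\begin{theorem}\label{thmH}
For all $N\ge3$ and $H\in(0,1)$ we have $d_K(T)\asymp\min(1,r)$. Moreover, there is
$r_0>0$ such that for $r\le r_0$ and $|t|\le r^{-1/2}$,
\begin{equation}
\Phi(t+cr)-\frac{Ce^{-t^2/4}}{\sqrt m}-Cr^2\le\PP(T\le t)
\le\Phi(t)+Cre^{-t^2/4}+Cr^2.\label{local}
\end{equation}
\end{theorem}

\begin{proof}
We reduce the event $\{T\le t\}$ to an inequality for one quadratic form, by
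monotonicity of the likelihood equation. For independent observations this device
is classical (see \cite{pfanzagl}).

Let $r\le r_0$, with $r_0$ small. Then $N\ge m\ge r^{-2}$ is large and
$\tau\beta_H\asymp r$. Write $a=H(1+s)$, where
\[
|s|\le s_0:=\tau r^{-1/2}/H\le Cm^{-1/4}.
\]
In this range $|a-H|\le C\sqrt r/\beta_H\le\frac12\min(H,1-H)$, so
$\beta_a\asymp\beta_H$. Dots denote derivatives in $s$.

\smallskip\emph{Step 1: matrix bounds.}
Let $\Sigma(s)=G_H^{-1/2}G_aG_H^{-1/2}=A_H(u_a/u_H)$. For $j=1,2,3$,
\eqref{g}--\eqref{der} give
\[
\frac{|\partial_s^ju_a|}{u_H}\le C|x|^{-2H|s|}\frac{H(1+H\ell)^j}{H+|x|}
\le C\,\frac{1+(H/|x|)^{1/20}}{1+|x|/H}.
\]
By Lemma \ref{trace}(i), $\|\partial_s^j\Sigma\|_q\le Cm^{1/q}$ for $2\le q\le12$. In
particular $\Sigma-\Id$ has operator norm at most $Cs_0m^{1/12}\le1/2$. Put
\[
K=\Sigma^{-1},\qquad\Omega=(\dot\Sigma K)^\circ,\qquad S=K\Omega,\qquad
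\Psi(s)=\xi'S(s)\xi .
\]
The matrix $S$ is symmetric. By the Leibniz rule and H\"older's inequality for
Schatten norms, each of $\dot K,\ddot K,\Omega,\dot\Omega,\ddot\Omega$ has $q$-norm at
most $Cm^{1/q}$ for $2\le q\le4$. Consequently
\begin{equation}
\|\dot S\|_2+\|\ddot S\|_2\le C\sqrt m,\qquad\|S\|_4^4\le Cm.\label{S}
\end{equation}
Since $S(0)=A_H(H\psi_H)^\circ$, Lemma \ref{trace}(ii) gives
\[
\nu:=\|S(0)\|_2^2=2(H/\tau)^2\big(1+O(m^{-1/2})\big)\asymp m .
\]
As $\tr\Omega=0$ for every $s$, and $\tr(\dot K\Omega)=-\nu$ at $s=0$,
\begin{equation}
\EE\dot\Psi(s)=\tr(\dot K\Omega)+\tr\big((K-\Id)\dot\Omega\big)=-\nu+O(m|s|).
\label{mean}
\end{equation}

\emph{Step 2: the likelihood equation.}
We have $\dot L_0=-n\Psi/(\xi'K\xi)$. Consider the event that $|T|\le r^{-1/2}$,
that $n/2\le|\xi|^2\le2n$, and that $\dot\Psi<0$ on $[-s_0,s_0]$. By \eqref{S},
$\sup_s|\dot\Psi-\EE\dot\Psi|$ has second moment at most $Cm$. So \eqref{tail},
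\eqref{mean} and Chebyshev's inequality show that the event fails with probability
at most $Cr^2$. On this event $\hat s=\tau T/H$ satisfies
\[
\Psi(\hat s)=H\,\partial_aL_1(\hat H)\,\xi'K(\hat s)\xi/n
\in[c_1H\beta_H,\,C_1H\beta_H],
\]
by \eqref{L1}, and $\Psi$ is strictly decreasing. Hence, with $s=\tau t/H$,
\begin{equation}
\PP(\Psi(s)\le c_1H\beta_H)-Cr^2\le\PP(T\le t)\le\PP(\Psi(s)\le C_1H\beta_H)+Cr^2.
\label{sandwich}
\end{equation}

\emph{Step 3: the upper bound.}
By \eqref{S} and \eqref{mean}, $\Psi(s)$ has mean $-\nu s+O(t^2)$ and standard
deviation
\[
\sqrt2\,\|S(s)\|_2=(2H/\tau)\big(1+O((1+|t|)/\sqrt m)\big).
\]
After standardizing $\Psi(s)$, each threshold in \eqref{sandwich} becomes
$t+\theta+O((1+t^2)/\sqrt m)$ with $\theta\asymp r$. Here $t^2/\sqrt m\le1$. Lemma
\ref{edge} applies with $\epsilon^2\le C/m\le Cr^2$ and gives \eqref{local}. By
monotonicity of distribution functions, $d_K(T)\le Cr$.

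\smallskip\emph{Step 4: the lower bound.}
At $t=0$ the standardized threshold is exactly a positive number $\theta\asymp r$,
because $\EE\Psi(0)=0$. We check that the skewness cannot cancel this shift. The
matrix $A_H(H\psi_H)$ is positive. By Lemma \ref{trace}(i), every eigenvalue of
$S(0)$ is therefore at least $-CH\log(3/H)\ge-CH^{2/3}$. So the third moment of the
standardized $\Psi(0)$ is at least $-CnH^2m^{-3/2}\ge-Cr/\log N$. Lemma \ref{edge} and
\eqref{sandwich} now give, for small $r_0$,
\[
\PP(T\le0)-\tfrac12\ge cr-Cr/\log N-Cr^2\ge cr/2 .
\]

It remains to treat $r>r_0$. Then $NH\le C$ or $(1-H)\sqrt{N/H}\le C$. Since
$0\le\hat H<1$, either $T\ge-C$ always or $T\le C$ always. In both cases
$d_K(T)\ge\Phi(-C)$.
\end{proof}

Before treating $\hat\sigma^2$ we record the behaviour of $\lambda_H$. By \eqref{psi}
and \eqref{der},
\begin{equation}
\gamma_a=\frac1{1-a}-\int\psi_a+O(1),\qquad\int\psi_a\asymp\log\frac2a,\qquad
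|\partial_a\gamma_a|\le\frac C{a(1-a)^2}.\label{gamma}
\end{equation}
Thus $|\lambda_H|\le C\sqrt H\,(\log(2/H)+(1-H)^{-1})$, and
$\lambda_H\asymp(1-H)^{-1}$ near $H=1$. For complex $a$ near a point of $(0,1)$, the
function $a+y_a$ is holomorphic and stays in a compact subset of the right half
plane, uniformly in $x$. So $\gamma_a$ is real analytic on $(0,1)$. It tends to
$-\infty$ at $0$ and to $+\infty$ at $1$. Hence $\lambda_H$ has only finitely many
zeros in $(0,1)$.

\begin{theorem}\label{thmsigma}
Let $\Xi=\sqrt N(\hat\sigma^2-\sigma^2)/(\sigma^2\sqrt{2+\lambda_H^2})$. For all
$N\ge3$ and $H\in(0,1)$,
\[
d_K(\Xi)\le C\rho=\frac C{\sqrt N}\Big(\log N+\frac1{1-H}\Big).
\]
For every $\lambda_*>0$ there is $c_*=c_*(\lambda_*,h)>0$ such that
$d_K(\Xi)\ge c_*\min(1,\rho)$ whenever $|\lambda_H|\ge\lambda_*$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_H$ and $\epsilon=1/(\sqrt N(1-H))\le\rho$. Since
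$\hat\sigma^2>0$, we always have $\Xi\ge-C/\epsilon$. If $\rho$ is bounded below, so
is $\epsilon$, and both assertions follow. We may therefore assume that $\rho$ is as
small as we wish. Then $N$ is large and $1-H\ge n^{-1/2}$.

For $\theta>0$ one has the elementary bound
\begin{equation}
\sup_{t>-1/\theta}\big|\Phi(\theta^{-1}\log(1+\theta t))-\Phi(t)\big|\le C\theta .
\label{log}
\end{equation}
By \eqref{log} and the classical Berry--Esseen theorem, $\sqrt N\log(|\xi|^2/N)$ is
within Kolmogorov distance $C/\sqrt N$ of $\mathcal N(0,2)$. It is independent of
$(T,\Lambda)$, and $\EE\Lambda\le C$. Let $\eta\sim\mathcal N(0,2)$ be independent of
$T$, and put
\[
D(t)=\sqrt N\int_H^{H+\tau t}\gamma_a^N\,da .
\]
Then \eqref{identity} gives, uniformly in $y$,
\begin{equation}
\PP\big(\sqrt N\log(\hat\sigma^2/\sigma^2)\le y\big)
=\PP(\eta+D(T)\le y)+O(N^{-1/2}).\label{smooth}
\end{equation}
Apply \eqref{log} with $\theta=\sqrt{(2+\lambda^2)/N}\le C\epsilon$. The upper bound is
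thereby reduced to
\begin{equation}
\sup_y\big|\PP(\eta+D(T)\le y)-\Phi\big(y/\sqrt{2+\lambda^2}\big)\big|\le C\rho .
\label{goal}
\end{equation}
From \eqref{gammaN} and \eqref{gamma} we obtain
\begin{equation}
|\partial_tD(t)-\lambda|\le\frac C{\sqrt N}\Big(1+\frac{|t|}{(1-H)^2}\Big)
\qquad\text{for }\tau|t|\le\tfrac12\min(H,1-H).\label{D}
\end{equation}

\emph{Case 1: $|\lambda|\ge\lambda_*$.}
In this case constants may depend on $\lambda_*$. We have $H\ge c$,
$|\lambda|\asymp(1-H)^{-1}$ and $r\asymp\rho$, so we may assume $r\le r_0$. By
\eqref{D}, the derivative of $D/\lambda$ differs from $1$ by at most
$C\epsilon(1+|t|)\le1/2$ on $|t|\le r^{-1/2}$. For $|t|\le\frac12r^{-1/2}$ there is thus
a unique $t^*$ in $[-r^{-1/2},r^{-1/2}]$ with $D(t^*)=\lambda t$. It satisfies
$|t^*-t|\le C\epsilon(|t|+t^2)$, and by \eqref{tail}
\[
\PP(D(T)/\lambda\le t)=\PP(T\le t^*)+O(r^2).
\]
Theorem \ref{thmH} gives $d_K(D(T)/\lambda)\le C\rho$. Adding the independent variable
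$\eta$ proves \eqref{goal}.

For the same $t$, the left inequality in \eqref{local} gives
\[
\PP(D(T)/\lambda\le t)\ge\Phi(t+cr)-C\epsilon(|t|+t^2)-CN^{-1/2}-Cr^2 .
\]
Substitute $t=-\eta/\lambda$ and take expectations. This $t$ is centred normal with
bounded variance, so $\EE\Phi(t+cr)\ge\frac12+c'r$ and
$\PP(|t|>\frac12r^{-1/2})\le Cr^2$. Also
$\epsilon\,\EE(|t|+t^2)\le C\epsilon/|\lambda|\le CN^{-1/2}$. Whatever the sign of
$\lambda$, \eqref{smooth} yields
\[
\big|\PP(\Xi\le0)-\tfrac12\big|\ge c'r-CN^{-1/2}-Cr^2\ge c_*\rho ,
\]
because $N^{-1/2}\le\rho/\log N$. This proves the lower bound. With $\lambda_*=1$ we
have also proved the upper bound for $|\lambda|\ge1$.

\smallskip\emph{Case 2: $|\lambda|<1$.}
Now $1-H\ge c$. We use the fact that
$\PP(\eta+D(T)\le y)=\EE\,\Phi((y-D(T))/\sqrt2)$ is the mean of a bounded Lipschitz
function of $D(T)$. By Theorem \ref{conc}, the event $|\hat H-H|>(1-H)/2$ has
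probability at most $Ce^{-cN}$, and we discard it. Outside it, with $d=d(\hat H)$,
\eqref{gammaN} and \eqref{d} give
\begin{equation}
|D(T)|\le C\sqrt N\,|\hat H-H|\log N\le C\rho\,(d\sqrt m+d^2).\label{crude}
\end{equation}
Recall that $\EE d^2\le C$.

Suppose first that $r>r_0$. Since $r\le\rho+m^{-1/2}$, we then have $m\le C$. So
$|D(T)|\le C\rho(1+d^2)$ and $|\lambda|\le C\sqrt H\log(2/H)\le C\rho$. Both terms in
\eqref{goal} are within $C\rho$ of $\Phi(y/\sqrt2)$.

Suppose next that $r\le r_0$. Then $|\gamma_H|\le C\log N$, so \eqref{crude} also holds
with $\lambda T$ in place of $D(T)$. If $|\hat H-H|>H/2$, then $\sqrt m\le Cd$, and so
$|D(T)-\lambda T|\le C\rho d^2$. Otherwise \eqref{D} gives
$|D(T)-\lambda T|\le C(1+T^2)/\sqrt N$. We may therefore replace $D(T)$ by $\lambda T$ in
\eqref{goal} at a cost of $C\rho$. By \eqref{local} and \eqref{tail},
$\int_{\mathbb R}|\PP(T\le t)-\Phi(t)|\,dt\le Cr$. Replacing $T$ by a standard normal
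variable thus costs at most
\[
C|\lambda|r\le\frac{C\log(2/H)\,(1+H\log N)}{\sqrt N}\le C\rho ,
\]
since $H\ge1/N$. This proves \eqref{goal}.
\end{proof}

\sect{Examples}
Since all constants are independent of $H$, the theorems apply to any sequence
$H=H_N$ in $(0,1)$. Theorems \ref{thmH} and \ref{thmsigma} give
\begin{align*}
T\xrightarrow{\mathcal L}\mathcal N(0,1)
&\iff NH_N\to\infty\ \text{ and }\ N(1-H_N)^2\to\infty,\\
\Xi\xrightarrow{\mathcal L}\mathcal N(0,1)
&\iff N(1-H_N)^2\to\infty .
\end{align*}
For the necessity in the second line, note that $\lambda_{H_N}\to\infty$ along any
subsequence on which $N(1-H_N)^2$ is bounded. Thus the variance estimator stays
asymptotically normal however fast $H_N$ tends to $0$, even when $\hat H$ does not.
Table 1 lists some rates.

\begin{center}
TABLE 1\\
{\sl Distance of the standardized estimators from the normal law}\\[2mm]
\small
\begin{tabular}{lccc}
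\toprule
& $\hat\mu$ & $\hat\sigma^2$ & $\hat H$\\
\midrule
$H=N^{-\alpha}$, $0<\alpha<1$ & $O(N^{-1-\alpha}+N^{2\alpha-2})$
 & $O(N^{-1/2}\log N)$ & $\asymp N^{(\alpha-1)/2}$\\
$H$ fixed, $\lambda_H\ne0$ & $O(N^{-1})$
 & $\asymp_H N^{-1/2}\log N$ & $\asymp_H N^{-1/2}\log N$\\
$H=1-N^{-\alpha}$, $0<\alpha<\frac12$ & $O(N^{-1-\alpha})$
 & $\asymp N^{\alpha-1/2}$ & $\asymp N^{\alpha-1/2}$\\
$H=1-N^{-\alpha}$, $\alpha\ge\frac12$ & $O(N^{-1-\alpha})$
 & $\asymp1$ & $\asymp1$\\
\bottomrule
\end{tabular}
\end{center}

The constants in the table may depend on $\alpha$. We claim no lower bound for
$\hat\mu$, and none for $\hat\sigma^2$ along sequences with $\lambda_{H_N}\to0$.

\end{document}
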